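# Counting Expansions in a Graph Calculus for Predicate Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the refutation graph calculus of Veloso and Veloso, completeness means that null basic slices expand to zero graphs. We bound the number of expansions needed, from above and from below, for every null basic slice with at least one name. Suppose that the slice has $m$ embedded slices and that its shortest tree refutation using only these has $h$ expansions. When arbitrary basic slices may be used, the least number of expansions lies between $\log^* h-\log^*\log^* h-1$ and $(1+o(1))\log^* h+O(m4^m)$. Over arbitrary signatures, an additive term exponential in $m$ cannot be avoided. Only expansions are counted; the slices used may be very large.

## 1 Introduction

We give a quantitative completeness theorem for the graph calculus of Veloso and Veloso [12]. That calculus refutes an expression in two stages. It converts the expression to a basic graph, and then applies an expansion rule until each slice displays a conflict. The main theorem of [12] says that this method is sound and complete. It does not say how many expansions are needed.

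Consider a null basic slice $S$ with at least one name and with $m$ embedded slices. Let $h(S)$ be the least number of expansions in a tree refutation that expands only by embedded slices. Let $e(S)$ be the least number of expansions when all basic slices are allowed. Put $\ell=\log^* h(S)$. We prove that, for every $\varepsilon>0$,
$$\ell-\log^*\ell-1\;\le\; e(S)\;\le\;(1+\varepsilon)\,\ell+C_\varepsilon+C\,m4^m,$$
with constants independent of $S$. For instance, $e(S)/\log^*h(S)$ tends to $1$ along every family with $m$ bounded and $h$ tending to infinity.

Expansion is a cut rule. Statman [10] and Orevkov [8] showed that cuts can shorten proofs non-elementarily, and Buss [1, 2] related the height of the tower closely to the depth of the cut formulas. The speed-ups in these works concern specially constructed sequences. Our lower bound is a cut-elimination argument of the familiar kind. The new part is the upper bound: in this calculus, *every* refutation can be compressed to about the limit set by cut elimination, apart from the term in $m$.

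Section 2 illustrates the problem and the main device. Section 3 recalls the language and sets up a way of counting expansions. Section 4 proves the bounds, ending with the main theorem. Section 5 compares the result with related works.

## 2 Motivation

Two examples show what is to be gained, and how.

**Example 2.1.** Consider the slice $S_n$ for
$$p(a_0),\quad r(a_0,a_1),\ \dots,\ r(a_{n-1},a_n),\quad \neg p(a_n),\quad \neg\exists xy\,\big(p(x)\wedge r(x,y)\wedge\neg p(y)\big).$$
It has two embedded slices, one for $p(x)$ and one for the existential sentence. Expanding by the first at $a_1,\dots,a_{n-1}$ refutes it.

Embedded slices can do no better. For $i<n$, follow the branch that never glues the existential sentence and that glues $p(a_j)$ just when $j\le i$. Its leaf must contain $p(a_i)$ and $\neg p(a_{i+1})$, so there are at least $n$ leaves. Thus $h(S_n)=n-1$, and our theorem gives $e(S_n)=(1+o(1))\log^*n$.

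**Example 2.2.** Let $z$ be a list indexed by $\mathbb Z_M$, with $M$ odd. Put $(\sigma z)_a=z_{a+1}$ and $(\mu z)_a=z_{a/4}$, so that $\mu\sigma=\sigma^4\mu$. If a property $P(z)$ is preserved by $\sigma$, then so is $P(\mu z)$. Using this remark $t$ times shows that $P$ is preserved by $\sigma^{4^t}$.

These $t$ uses again form an iteration. We will express it as a rotation of another list and repeat the construction. This is cheap because one morphism can rearrange a conjunction of any length.

## 3 Graph Language

We recall the objects of [12] (in 3.1) and then introduce formulas and sequents as a notation for them (in 3.2). We write $\log^*x$ for the number of applications of $\log_2$ that bring $x$ to at most $1$. Constants hidden in $O(\cdot)$ are absolute.

### 3.1 Slices and refutations

All our objects are *basic* in the sense of [12].

- A *label* is a predicate symbol other than equality, or the complement $\overline T$ of a slice $T$.
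- An *arc* $E/v$ consists of a label $E$ and a list $v$ of names of the appropriate length.
- A *draft* consists of a finite set of names and a finite set of arcs over them.
- A *slice* $T$ is a draft with a distinguished list $\hat t$ of its names, possibly with repetitions. Slices in labels are taken up to isomorphism.
- A *graph* is a finite set of slices of one arity.

In a model, a slice denotes the set of values of $\hat t$ under the assignments satisfying all its arcs. It is *null* if this set is always empty. A slice $T$ is *embedded* in $S$ if $\overline T$ labels an arc of $S$ or of a slice embedded in $S$.

A *morphism* is a map of names that preserves arcs. The *glued* draft $D^vT$ is the pushout obtained by adding to $D$ a disjoint copy of $T$ and identifying $\hat t$ with $v$. A draft $D$ is *zero*, with *witness* $T$, if there is a morphism $\eta:T\to D$ such that $\overline T/\eta(\hat t)$ is an arc of $D$. A graph is zero if the drafts of all its slices are.

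*Expansion by $T$ at $v$* replaces a slice $S$ of a graph by the two slices $S^vT$ and $S+\overline T/v$, where $v$ is a list of names of $S$. As in the completeness proof of [12], it acts on the slices of the graph, not inside labels. Let $e(S)$ be the least number of expansions leading from $\{S\}$ to a zero graph.

We use the following facts from [12, Section 4]. Every expression $E$ converts to an equivalent basic graph $E^{\mathtt b}$. A basic slice with at least one name is null if and only if it expands to a zero graph. (The proviso is needed because, without names, expansion is sound for the empty universe too. Adding an isolated name does not change what a slice denotes.)

A *refutation* of a draft is a finite binary tree of expansions whose leaves are zero, each with a chosen witness. Its *cost* is its number of inner nodes. Its *active* slices are its expansion slices and its witnesses, and its *variety* is the number of distinct active slices.

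A refutation of $S$ of cost $n$ shows that $e(S)\le n$. Conversely, equal slices of a graph are expanded together, so a sequence of $k$ expansions unfolds to a refutation of cost less than $2^k$ with at most $k$ expansion slices.

A refutation of $S$ is *analytic* if its expansion slices are embedded in $S$. Its witnesses are then embedded in $S$ as well. Let $h(S)$ be the least cost of an analytic refutation.

**Lemma 3.1.** *Given a morphism $D\to D'$, a refutation of $D$ yields one of $D'$ with the same tree, expansion slices and witnesses.*

*Proof.* Expand $D'$ at the image of the list used for $D$. The morphism extends to both children, by the pushout property. At a leaf, compose it with the morphism from the witness. ∎

### 3.2 Formulas and sequents

An *atom* is $T(v)$, for a slice $T$ and a list $v$. *Formulas* are built from atoms by $\neg$, $\wedge$ and $\exists y$, where $y$ is a block of distinct names. The other connectives and $\forall$ are abbreviations. Equality of lists is an atom: its slice has no arcs and has distinguished list $uu$, with $u$ a list of distinct names.

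Let $\operatorname{occ}(\varphi)$ list the free occurrences of names in $\varphi$. We define a slice $[\varphi]$ with one distinguished position for each such occurrence.

- $[T(v)]$ is $T$.
- $[\neg\varphi]$ has a single arc, labelled $\overline{[\varphi]}$, on distinct names, which form its distinguished list.
- $[\varphi\wedge\psi]$ is the disjoint union of $[\varphi]$ and $[\psi]$, with the lists concatenated.
- $[\exists y\,\varphi]$ is obtained from $[\varphi]$ by identifying the names at the positions of each name of $y$, and removing those positions from the list.

Substitution for free names does not change $[\varphi]$. We may regard any formula as the atom $[\varphi](\operatorname{occ}\varphi)$, and we always do so for long conjunctions.

Fix a name $o$. It also stands for a list $o\cdots o$ of any required length. The *draft of a sequent* $\Gamma\Rightarrow\Delta$ is built on $o$ and the free names of the sequent. We add the arc $\overline{[\varphi]}/\operatorname{occ}(\varphi)$ for each $\varphi\in\Delta$, and glue $[\varphi]$ at $\operatorname{occ}(\varphi)$ for each $\varphi\in\Gamma$. The *cost* of the sequent is the least cost of a refutation of this draft. The cost of a formula $\varphi$ is that of $\Rightarrow\varphi$.

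The sequent is *evident* if, for some $\varphi\in\Delta$, there is a morphism from $[\varphi]$ to its draft taking the distinguished list to the image of $\operatorname{occ}(\varphi)$. Evident sequents have cost $0$. They allow us to rearrange, repeat, drop and collect any number of conjuncts, to supply existential witnesses, and to replace equals by equals.

A *proof* is a tree-like proof in Gentzen's LK, with cut, with quantifier rules for whole blocks, and with evident initial sequents.

**Lemma 3.2.** *Each inference adds at most $2$ to the sum of the costs of its premises, and a cut adds at most $1$. A proof with $N$ inferences yields a refutation of cost at most $2N$ whose active slices are slices of formulas of the proof.*

*Proof.* For weakening, contraction, substitution and the three left rules, the draft of the premise maps to that of the conclusion, so Lemma 3.1 applies.

For a cut on $\varphi$, substitute $o$ for the names absent from the conclusion and expand by $[\varphi]$. The right rules are obtained by at most two cuts with the evident sequents
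$$\Rightarrow\varphi,\neg\varphi,\qquad \varphi,\psi\Rightarrow\varphi\wedge\psi,\qquad \varphi(u)\Rightarrow\exists y\,\varphi(y).\qquad∎$$

A *coordinate map* fills each position of its output list from a fixed position of its input, or with a fixed name.

Take a fixed valid inference of many-sorted first-order logic with equality. Read its sorts as lengths of lists, its function symbols as coordinate maps and its predicate symbols as atoms. The equality axioms become evident, as do all true identities between coordinate maps. Hence the inference has cost $O(1)$, however long the lists and however large the atoms. We call this reasoning *by logic*.

For a slice $T$, let $T^\circ$ have the same draft, with every name distinguished once. Let $\hat t(y)$ be the part of $y$ corresponding to $\hat t$. Both directions of
$$T(v)\leftrightarrow\exists y\,\big(T^\circ(y)\wedge\hat t(y)=v\big)\tag{1}$$
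are evident.

Finally, we need truth values. A *bit* is a list of a fixed length, to be chosen later. Let $I$ be the arcless slice of that arity with a single name, so that $I(b)$ says that $b$ is constant. We write $b\to\varphi$ for $I(b)\to\varphi$. Let $\mathbf 1$ be $o\cdots o$, and let $\mathbf 0$ be a fixed list of distinct new names. *All sequents tacitly have the hypothesis $\neg I(\mathbf 0)$.* The names in $\mathbf 0$ and $\mathbf 1$ are not quantified. The hypothesis is discharged in Proposition 4.3.

## 4 Counting Expansions

We begin with lower bounds (in 4.1). We then prove an iteration principle (in 4.2) and reduce every refutation to it (in 4.3). This gives the right order of growth. We use that result to obtain the right leading constant (in 4.4), and conclude (in 4.5).

### 4.1 Lower bounds

**Proposition 4.1.** *If $e(S)=k$, then $h(S)$ is finite and $\log^*h(S)\le k+1+\log^*k$.*

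*Proof.* Take a refutation that is not analytic. Among its expansion slices not embedded in $S$, choose $T$ with the greatest nesting depth of complements. Then $T$ is embedded neither in $S$ nor in any expansion slice. Every witness is an expansion slice, or is embedded in $S$ or in an expansion slice. Hence $\overline T$ labels no arc of any active slice.

We show by induction that a subtree of cost $n$ can be replaced by one with at most $2^n$ leaves, no expansion by $T$, and no new expansion slices or witnesses. At an expansion by another slice, the numbers of leaves just add.

Consider an expansion of $D$ by $T$ at $v$. Let $R_+$ and $R_-$ be the transformed refutations of $D^vT$ and $D+\overline T/v$. Perform the expansions of $R_-$ on $D$. Each resulting leaf $D'$ has a canonical morphism $\nu:D\to D'$, and $D'+\overline T/\nu(v)$ is zero, say by $\eta$ with witness $U$.

Since $U$ has no arc labelled $\overline T$, the map $\eta$ is a morphism into $D'$. So either $D'$ is zero, or $U=T$ and $\eta(\hat t)=\nu(v)$. In the second case $D^vT$ maps to $D'$, and we attach $R_+$ by Lemma 3.1. The numbers of leaves at most multiply, which completes the induction.

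Start with cost less than $2^k$ and apply this transformation at most $k$ times. ∎

The number $\log^*h$ cannot by itself bound $e$ from above.

**Proposition 4.2.** *For each $j\ge1$ there is a null slice $S$, over $2^j$ propositional symbols, with at most $3j+2$ embedded slices, $h(S)<4^j$ and $e(S)\ge\Omega(2^{j/2})-O(j)$.*

*Proof.* Take symbols $p_w$ for $w\in\{0,1\}^j$. For $g:\{0,1\}^j\to\{0,1\}$, consider the slices
$$T_{i,b}=\bigwedge_{w_i\ne b}p_w,\qquad C_i=\neg T_{i,0}\wedge\neg T_{i,1},\qquad U_b=\bigwedge_{g(w)=b}p_w .$$
Let $S_g$ have one name and arcs labelled $\overline{C_1},\dots,\overline{C_j},\overline{U_0},\overline{U_1}$. Expand by all the $T_{i,b}$. At each leaf, either some $C_i$ is a witness, or at most one $p_w$ is missing and some $U_b$ is a witness. So $h(S_g)<4^j$.

Suppose that every $S_g$ reaches a zero graph in at most $k$ expansions. Number the $3j+2$ slices above, then the expansion slices, then the final witnesses. The *shape* of the derivation records:

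- its branching structure, including merges, with the number used at each expansion and at each final slice;
- which numbered slices are equal;
- which numbered slices occur complemented as labels of which others.

There are $2^{O((j+k)^2)}$ shapes. It suffices to show that the $2^{2^j}$ functions $g$ have different shapes.

Suppose that $g$ and $g'$ share a shape and $g(w)\ne g'(w)$. By recursion on depth, call a number *true* if neither of its two slices has an arc $p_w$, and every number whose complemented slice labels one of their arcs is false. The number of $T_{i,w_i}$ is true, so that of $C_i$ is false. Those of $U_0$ and $U_1$ are false too.

Follow both derivations together, gluing at true numbers and complementing at false ones. Neither draft ever contains $p_w$, and every numbered slice whose complement labels an arc of either draft has a false number. At the end, the number of the witness is therefore false. But its two morphisms show that it is true. ∎

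### 4.2 Rotation

An *$n$-tape* is a list of $2n+1$ cells of equal length, indexed by $\mathbb Z_{2n+1}$. On all tapes, $\sigma$ denotes the rotation $(\sigma z)_a=z_{a+1}$. Let $\mathrm{Rot}_n(P)$ be the formula
$$\forall z\,\big(P(z)\to P(\sigma z)\big)\to\forall z\,\big(P(z)\to P(\sigma^nz)\big),$$
universally closed over the parameters of $P$.

Two instances with the same $n$ follow by logic from a single one. Indeed, pad the cells to a common length and use $(b\to P(z))\wedge(\neg I(b)\to P'(z))$, with a parameter $b$.

**Lemma 4.1.** *Let $n=4^t$ with $t\ge1$, and let $x,y$ range over $n$-tapes of a given cell length. There is a formula $A(w,x,y)$, with $w$ a $t$-tape, for which the following have cost $O(1)$:*
$$A(\sigma w,x,y)\to\exists x_1x_2x_3\,\big(A(w,x,x_1)\wedge A(w,x_1,x_2)\wedge A(w,x_2,x_3)\wedge A(w,x_3,y)\big),\tag{2}$$
$$\exists w\,\Big(\forall xy\,\big(A(w,x,y)\to y=\sigma x\big)\wedge\forall x\,A(\sigma^tw,x,\sigma^nx)\Big).\tag{3}$$

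*Proof.* On $n$-tapes put $(\mu z)_a=z_{a/4}$. Then $\mu\sigma=\sigma^4\mu$, and so $\mu^t\sigma=\sigma^n\mu^t$. Also $\mu^{2t+1}$ is the identity, since $4^{2t+1}=(2n)^2\equiv1\pmod{2n+1}$.

Let $i$ be a $t$-tape of bits. Let $u$ be a $t$-tape whose cells are triples $(u_a^0,u_a^1,u_a^2)$ of $n$-tapes. Let $w=(i,u)$, paired cell by cell. Define
$$\begin{aligned}
\mathrm{Sel}(i,z,x)&:=\bigwedge_{j\in\mathbb Z_{2t+1}}(i_{-j}\to x=\mu^jz),\\
\mathrm{Acc}(u)&:=\bigwedge_{0\le a<t}\big((\mathbf 0\to u_a^0=u_a^1)\wedge(\mathbf 0\to u_a^0=u_a^2)\big),\\
C(i,x,y)&:=\forall z\exists x'\,\mathrm{Sel}(i,z,x')\ \wedge\ \exists z\,\big(\mathrm{Sel}(i,z,x)\wedge\mathrm{Sel}(i,\sigma z,y)\big),\\
A(w,x,y)&:=\mathrm{Acc}(u)\to C(i,x,y).
\end{aligned}$$
Although $\mathrm{Acc}(u)$ is always true, we cannot afford to prove its conjuncts one by one. We use instead two facts of cost $O(1)$.

(a) For each $s$, $\mathrm{Sel}(\sigma^si,z,x)\leftrightarrow\mathrm{Sel}(i,\mu^sz,x)$. The two sides have the same conjuncts.

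(b) $\mathrm{Acc}(u)\to\mathrm{Acc}(\sigma u)$. Only two new conjuncts are needed, and they follow from $\neg I(\mathbf 0)$.

For (2), if $\mathrm{Acc}(u)$ fails, then $A(w,\cdot,\cdot)$ always holds. Otherwise (b) gives $C(\sigma i,x,y)$. By (a) and the invertibility of $\mu$, we have $\forall z\exists x'\,\mathrm{Sel}(i,z,x')$. We also have $\mathrm{Sel}(i,\mu z,x)$ and $\mathrm{Sel}(i,\sigma^4\mu z,y)$ for some $z$. Choose $x_s$ with $\mathrm{Sel}(i,\sigma^s\mu z,x_s)$, for $s=1,2,3$.

For (3), let $\delta$ have $\mathbf 1$ in cell $0$ and $\mathbf 0$ elsewhere. Choose $z_*$ such that
$$\mathrm{Sel}(\delta,z_*,z_*)\to\forall z\,\mathrm{Sel}(\delta,z,z).$$
Let cell $t+a$ of $u$ be $(z_*,\mu^{2a+1}z_*,\mu^{2a+2}z_*)$ for $0\le a<t$, and let the other cells be $(z_*,z_*,z_*)$. Take $w=(\delta,u)$.

All conjuncts of $\mathrm{Acc}(u)$ coincide, so it has cost $O(1)$. Since $\mathrm{Sel}(\delta,z,x)$ gives $x=z$, the first half of (3) follows.

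For the second half, assume $\mathrm{Acc}(\sigma^tu)$. Together with $\mathbf 1\to z_*=z_*$, it evidently gives $\mathrm{Sel}(\delta,z_*,z_*)$. By the choice of $z_*$ and (a), we get $\forall z\,\mathrm{Sel}(\sigma^t\delta,z,\mu^tz)$. This yields $C(\sigma^t\delta,x,\sigma^nx)$, with $z=\mu^{-t}x$.

The whole argument is one fixed inference from $O(1)$ evident, quantifier-free sequents. ∎

The next step is the Gentzen–Solovay jump (see [1, 9]). Put
$$P^+(w):=\forall xy\,\big(A(w,x,y)\wedge P(x)\to P(y)\big),\qquad n_0=1,\quad n_{k+1}=4^{n_k}.$$

**Corollary 4.1.** *The sequent $\mathrm{Rot}_t(P^+)\Rightarrow\mathrm{Rot}_{4^t}(P)$ has cost $O(1)$. Hence $\mathrm{Rot}_{n_k}(P)$ has cost $O(k+1)$.*

*Proof.* By (2), $P^+$ is preserved by $\sigma$. If $P$ is preserved by $\sigma$, then $P^+(w)$ holds for the $w$ of (3). So $P^+(\sigma^tw)$ holds, and (3) gives $P(x)\to P(\sigma^{4^t}x)$. Finally, $\mathrm{Rot}_1$ is trivial. ∎

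Rotation provides parallel choice, chains of implications and dependent choice.

**Lemma 4.2.** *Each of the following sequents follows at cost $O(1)$ from $O(1)$ instances of $\mathrm{Rot}_n$.*

1. $\forall u\,(\theta(u)\to\exists v\,\chi(u,v)),\ \bigwedge_{a<n}\theta(u_a)\ \Rightarrow\ \exists v_0\dots v_{n-1}\bigwedge_{a<n}\chi(u_a,v_a)$.
2. $\psi(u_0),\ \bigwedge_{a<n}(\psi(u_a)\to\psi(u_{a+1}))\ \Rightarrow\ \psi(u_n)$.
3. $\forall u\exists v\,\chi(u,v)\ \Rightarrow\ \exists v_0\dots v_{n-1}\bigwedge_{a<n}\chi(u_a,v_a)$, *where each $u_a$ is any list of free names and names from $v_0,\dots,v_{a-1}$.*

*Proof.* For item 1, take
$$P(z):=\bigwedge_{a\in\mathbb Z_{2n+1}}\theta(z_a)\ \wedge\ \exists v_0\dots v_{n-1}\bigwedge_{a<n}\chi(z_a,v_a).$$
Passing to $P(\sigma z)$ needs only one new witness, for $z_n$. Start from the tape with $z_{n+a}=u_a$ for $a<n$ and with $u_0$ elsewhere, for which one witness suffices.

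For item 2, take $P(z):=\psi(z_0)\wedge\bigwedge_{a\in\mathbb Z_{2n+1}}(\psi(z_a)\to\psi(z_{a+1}))$. Start from $(u_0,\dots,u_n,u_0,\dots,u_0)$. The two additional implications follow from $\psi(u_0)$.

For item 3, let $y_j=(y_j^0,\dots,y_j^{n-1})$, for $-n\le j\le n$, consist of $n$ lists of the length of $v$. For $0\le j\le n$ put
$$\Theta_j:=\bigwedge_{a<n}\chi(u_a,v_a)\big[v_b:=y^b_{j-a+b}\ \text{ for } b\le a\big].$$
These are instances $\Theta(y_{j-n},\dots,y_j)$ of one formula. In $\Theta_j$ the list $y_j$ supplies exactly the second arguments of $\chi$. So item 1 gives $\forall y_0\dots y_{n-1}\exists y_n\,\Theta_n$.

For a tape $i$ of bits, put
$$P(i):=\exists y_{-n}\dots y_{n-1}\bigwedge_{0\le j<n}(i_j\to\Theta_j).$$
Choosing $y_n$ and shifting the indices proves $P(i)\to P(\sigma i)$. Let $i$ consist of $n$ cells $\mathbf 0$ followed by $n+1$ cells $\mathbf 1$. Then $P(i)$ has cost $O(1)$: with every $y_j$ equal to $o$, all its conjuncts coincide.

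Rotation now gives lists satisfying $\bigwedge_j(\mathbf 1\to\Theta_j)$. Item 1, with $v$ empty, gives $\bigwedge_j\Theta_j$. The $a$-th conjunct of $\Theta_a$ is $\chi(u_a,v_a)$ with each $v_b$ replaced by $y_b^b$. So the conclusion is evident. ∎

### 4.3 Compression

We next replace an arbitrary refutation by one instance of rotation. The bound does not depend on the numbers of names, arcs or predicate symbols; this will be essential in 4.4.

**Proposition 4.3.** *There is a constant $c$ with the following property. Let a draft $D$, with a name $o$, have a refutation $R$ of cost $n$ and variety at most $m$. Let $k\ge c+\log^*n$. Then, for some length of bits and some formula $P$, the draft $D$ has a refutation whose cost is at most that of $\mathrm{Rot}_{n_k}(P)$ plus $O(m4^m)$.*

*Proof.* We describe $R$ by $O(m)$ rules and let Lemma 4.2 carry out their applications.

**Step 1: obtaining bits.** Let the length of bits be the total number of names of $D$ and of the active slices. Expand $D$ by $B=[\exists b\,\neg I(b)]$.

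On the complemented side, expand in all branches by each active slice at $o\cdots o$. In each of the at most $2^m$ resulting drafts, expand by $I$ at a list containing all its names. The complemented child is zero, with witness $B$.

The glued child $D_*$ has one name and receives a morphism from $D$. For each active $T$, it contains an image of $T$ or an arc labelled $\overline T$. So, whenever an inner node of $R$ maps to $D_*$, one of its children does. Hence a leaf maps to $D_*$, and $D_*$ is zero. This side costs $O(2^m)$.

The glued side is the draft of $D^\circ(y)\Rightarrow$, with the tacit hypothesis $\neg I(\mathbf 0)$, where $y$ lists the names of $D$.

**Step 2: obtaining spare arcs.** For each active $T$, cut on $\exists v\,T(v)$ and on $\exists v\,\neg T(v)$. Name the witnesses, using (1). There are at most $4^m$ cases. In each, the hypotheses $\Gamma$ consist of $D^\circ(y)$ and, for each $T$:

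- either $T^\circ(y_T)$ or $\neg\exists v\,T(v)$;
- either $\neg T(v_T)$ or $\neg\exists v\,\neg T(v)$.

Fix a case. The second alternatives *exclude*, respectively, the glued and the complemented child of an expansion by $T$. If both are excluded, then $\Gamma$ is contradictory by logic. Otherwise delete from $R$ all excluded children with their subtrees. Each remaining inner node keeps a child, and each label of a remaining node occurs in the draft of $\Gamma\Rightarrow$.

For each label of that draft, choose a *spare* arc of the draft with that label. Let $L$ be a slice with a large number of arcs, called *slots*, for each of these labels. All argument positions of $L$ carry different names, all distinguished. Let $d$ be the list that fills each slot with the corresponding spare arc. Then $\Gamma\Rightarrow L(d)$ is evident. Put
$$\varphi(x,p,p'):=L(x)\wedge p=p',$$
where $p,p'$ have one large length; shorter lists are padded with $o$.

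**Step 3: rules for nodes.** Assume that each gluing in $R$ uses new names, and that each class of identified names is named by one of its members.

For a node $D'$, let $x_{D'}$ fill the slots with all arcs of $D'$ and otherwise with spare arcs. We keep a fixed, sufficiently large set of *reserved* slots, and one further slot for each label, filled with spare arcs. Write $x[\theta]$ for the result of placing the arcs of $\theta$, in a fixed way, in reserved slots of $x$.

For each active $T$, the following rules follow from $\Gamma$ at cost $O(1)$, by (1) and logic:
$$\forall xv\,\exists y\,\Big(\varphi(x,o,o)\to\varphi\big(x[T^\circ(y)],\hat t(y),v\big)\vee\varphi\big(x[\neg T(v)],o,o\big)\Big),\tag{4}$$
$$\forall xy\ \neg\varphi\big(x[T^\circ(y)\wedge\neg T(\hat t(y))],o,o\big).\tag{5}$$
In (4) we omit a disjunct for an excluded child. We use (5) only when $L$ has the necessary labels, as it does for the witness of each remaining leaf.

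Call a passage from $\varphi(x,p,p')$ to $\varphi(x',o,o)$ an *adjustment* if each slot of $x'$ agrees, modulo the identifications $p=p'$, with a slot of $x$ having the same label. Represent a node $D'$ by $\varphi(x_{D'},o,o)$.

The formula for the root follows evidently from $\Gamma$. At an inner node, rule (4) and one adjustment for each child lead to the formulas for the children. At a leaf, one adjustment leads to a formula denied by (5). Altogether there are $N\le3n+1$ adjustments.

**Step 4: three rules for all adjustments.** For an adjustment, let $f$ be the coordinate map that copies the relevant slots, so that $p=p'\Rightarrow fx=x'$ is evident. With $X$ a list of distinct new names, the sequent
$$\varphi(X,p,p')\Rightarrow\varphi(fX,fx,x')$$
is evident. Rename all names in these $N$ sequents apart, including $o$, and write them as $\varphi(\alpha_j)\Rightarrow\varphi(\alpha'_j)$. Each $\alpha_j$ has the substitution instance $\delta=(d,o,o)$.

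Put $\Phi(z_0,\dots,z_{N-1}):=\bigwedge_j\varphi(z_j)$. The universal closures of the following rules have cost $O(1)$, given $\Gamma$:
$$\begin{aligned}
\Phi(\alpha_0,\dots,\alpha_{N-1})&\to\Phi(\alpha'_0,\dots,\alpha'_{N-1}),\\
\Phi(z_0,z_1,\dots,z_{N-1})&\to\Phi(z_1,\dots,z_{N-1},z_0),\\
\Phi((x,x,x'),z_1,\dots,z_{N-1})&\to\Phi((x',o,o),\delta,\dots,\delta).
\end{aligned}$$
In (4) and (5), replace each $\varphi(u)$ by the equivalent $\Phi(u,\delta,\dots,\delta)$.

To perform adjustment $j$, rotate the first entry to position $j$, apply the first rule, rotate it back, and apply the third rule. This takes $O(N)$ applications.

Fix $\zeta$ with $\neg\Phi(\zeta)$, by substituting $o$ for the quantified names in a rule (5). Use $\Phi(\zeta)$ to fill missing disjuncts. We now have $O(m)$ rules, each of the form
$$\forall u\exists v\,\big(\Phi(\beta)\to\Phi(\beta')\vee\Phi(\beta'')\big).$$
We also have a tree of $O((n+1)^2)$ applications of them. It starts from a list $\rho$ for which $\Gamma$ gives $\Phi(\rho)$, and all its leaves are $\zeta$.

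**Step 5: running the rules.** For a large $J$, put $\Psi(z_1,\dots,z_J):=\neg\bigwedge_j\neg\Phi(z_j)$, and regard its arguments as a stack. At cost $O(1)$ each, we obtain the stack rules
$$\forall us\,\exists v\,\big(\Psi(\beta,s,\zeta)\to\Psi(\beta',\beta'',s)\big),\qquad\forall s\,\big(\Psi(\zeta,s)\to\Psi(s,\zeta)\big).$$
A depth-first traversal of the tree is a sequence of applications of these rules from $w_0=(\rho,\zeta,\dots,\zeta)$ to $(\zeta,\dots,\zeta)$. For a suitable $c$, it has at most $n_k$ steps. Prolong it by the last rule to $w_0,\dots,w_{n_k}$.

Let $\chi$ be the conjunction of the matrices of the stack rules, with their quantified names kept apart. Then $\forall u\exists v\,\chi(u,v)$ follows at cost $O(m)$.

Step $a$ of the traversal is a conjunct of an instance $\chi(u_a,v_a)$, where we give the unused rules the arguments $o$. Here $v_a$ is new, and $u_a$ contains only free names of the hypotheses and names from earlier $v_b$. Lemma 4.2(3) supplies all the $v_a$. Then $\bigwedge_a(\Psi(w_a)\to\Psi(w_{a+1}))$ is evident. Lemma 4.2(2) gives $\Psi(\zeta,\dots,\zeta)$, a contradiction.

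Thus each case costs $O(m)$ and uses $O(1)$ instances of $\mathrm{Rot}_{n_k}$. Merge the $O(4^m)$ instances into one, at cost $O(4^m)$, and cut on it. ∎

**Corollary 4.2.** *A draft with a name, having a refutation of cost $n$ and variety at most $m$, has one of cost $O(\log^*n+m4^m)$.*

*Proof.* By Proposition 4.3 and Corollary 4.1. ∎

### 4.4 One expansion for each exponential

Corollary 4.1 spends a constant number of expansions on each exponential. To bring the average close to one, we isolate one expansion for each level and compress the remaining work by Corollary 4.2.

Call a set of formulas *$c$-bounded* if each has at most $c$ connectives and quantifier blocks, and their atoms use at most $c$ slices altogether. Call a proof, or a family of proofs, *$c$-bounded* if its set of formulas is $c$-bounded and the formulas in its initial sequents are substitution instances of at most $c$ formulas. The *size* of a proof is the number of formula occurrences in its sequents. The *skeleton* of a formula is what remains when all argument lists and blocks of names are erased.

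Formulas with one skeleton may have different slices, since their bound names may occupy different positions. The next lemma removes this difference.

**Lemma 4.3.** *For each $c$ there is $c'$ such that the following hold.*

1. *A $c$-bounded set of $N$ formulas has a translation $\varphi\mapsto\varphi^*$ under which formulas with the same skeleton become substitution instances of one formula. The equivalences $\varphi\leftrightarrow\varphi^*$ have a $c'$-bounded family of proofs, of size polynomial in $N$.*
2. *A sequent with at most $c$ formulas and a $c$-bounded proof of size $N$ has cost at most $c'+O(\log^*N)$.*

*Proof.* For item 1, pad all quantifier blocks to one length with vacuous names. Consider an occurrence of an atom $G(u)$. Let $p$ list the blocks in whose scope it lies, in order, followed by its free names, padded with $o$ to a common length. Choose, by a fixed rule, a coordinate map $f$ such that $fp$ is $u$, also padded to a common length.

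Let $\mathcal F$ be the set of all these maps; it has at most $(c+1)N$ elements. Let $b^f$ be the list of bits indexed by $\mathcal F$ with $\mathbf 1$ at $f$ and $\mathbf 0$ elsewhere. Regard
$$\mathrm{Ap}(b,p,v):=\bigwedge_{g\in\mathcal F}(b_g\to v=gp)$$
as an atom. Replace $G(u)$ by $\exists v\,(\mathrm{Ap}(b^f,p,v)\wedge G(v))$, where $G$ reads an initial part of $v$. The positions of bound names now depend only on the skeleton, since $b^f$ consists of free names.

We prove $\mathrm{Ap}(b^f,p,fp)$ conjunct by conjunct, and $\mathrm{Ap}(b^f,p,v)\to v=fp$ from one conjunct. So each atom is equivalent to its replacement, under every substitution. Induction on $\varphi$ gives the required proofs.

For item 2, translate all formulas of the proof. Cuts and structural and propositional inferences are preserved.

At a quantifier inference, the instance of the translated body need not be the translation of the instance. The two differ only in their pairs $(f,p)$, and corresponding pairs have the same value $fp$. The induction above proves them equivalent, using only instances of their subformulas and of boundedly many auxiliary formulas. At the initial sequents and the end sequent, use item 1.

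The new proof has size polynomial in $N$. Its formulas are substitution instances of a number of formulas bounded in terms of $c$. By Lemma 3.2 it gives a refutation whose variety is bounded in terms of $c$. Apply Corollary 4.2 to that refutation. ∎

**Proposition 4.4.** *For each $q\ge1$ there is $K_q$ such that, for all $r\ge1$, all $P$ and every length of bits, the formula $\mathrm{Rot}_{n_{qr}}(P)$ has cost at most $qr+O(r)+K_q$.*

*Proof.* Put $k=qr$. Regard $P$ as an atom and leave its parameters free until the end.

Tapes of *level* $j$ are $n_{k-j}$-tapes, those of level $0$ being the arguments of $P$. Lemma 4.1 gives formulas $A_j(w,x,y)$, with $x,y$ of level $j$ and $w$ of level $j+1$. By repeating entries and conjuncts, write all their equalities with one slice, and all their atoms $\mathrm{Sel}$ and $\mathrm{Acc}$ with one slice. The $A_j$ then have one skeleton, and the proofs of (2) and (3) for all $j$ form an $O(1)$-bounded family. Let $A_j^*$ be given by Lemma 4.3(1).

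A *state* is a pair $(g,w)$ of a bit and a tape. We write $d$ for the state $(\mathbf 0,o)$ of any level, and $d^a$ for $a$ such states. Divide the levels into $q$ groups of $r$. For $1\le a\le q$ and $0\le s<r$, with $j=(a-1)r+s$, define
$$\begin{aligned}
T_{0,s}(g)&:=I(g),\qquad T_{a,s}(\xi,u):=X_{a,s}(\xi)\wedge T_{a-1,s}(u),\\
X_{1,0}(g,w)&:=g\to\neg P(w),\qquad X_{a,0}(g,w):=g\to X_{a-1,r}(\mathbf 1,w)\quad(a>1),\\
X_{a,s+1}(g,w)&:=\exists xy\,\Big(\big(g\to A_j^*(w,x,y)\big)\wedge\neg T_{a,s}\big((g,x),d^{a-1},g\big)\wedge X_{a,s}(g,y)\Big).
\end{aligned}$$
Thus $T_{a,s}$ takes $a$ states and a bit. Regard the $X_{a,r}$ and the following conjunctions as atoms:
$$V_a(u):=\bigwedge_{s<r}\neg T_{a,s}(u_s),\qquad Y_a(\xi):=\bigwedge_{s\le r}X_{a,s}(\xi_s),$$
$$W(u):=\bigwedge_{s<r}T_{q,s}(u_s),\qquad\mathrm{Ne}(u,v):=\bigwedge_{s<r}u_s\ne v_s .$$
The inequalities are again padded to one length. Let $z_a$ have all $r$ components equal to $(d^a,\mathbf 0)$, and let $z'$ have all components equal to $(d^q,\mathbf 1)$.

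**The part proved directly.** Consider the formulas
$$\begin{aligned}
F_a&:=\forall\xi u\,\big(V_a((\xi_s,u_s)_{s<r})\wedge Y_a(\xi)\to V_{a-1}(u)\big)\qquad(1\le a\le q),\\
G&:=V_q(z_q),\\
H&:=W(z')\to\forall u\,\big(\forall v\,(W(v)\to\mathrm{Ne}(u,v))\to V_q(u)\big).
\end{aligned}$$

For $F_a$, take the draft of the sequent with its two premises on the left and $V_{a-1}(u)$ on the right. Cut on $T_{a-1,s}(u_s)$ for $s=0,\dots,r-1$, always continuing in the complemented child. Each glued child is zero, with witness $[T_{a,s}]$. The last complemented child is zero, with witness $[V_{a-1}]$. So $F_a$ has cost at most $r+O(1)$.

Each conjunct of $G$ follows from $\neg I(\mathbf 0)$, so $G$ has cost $O(r)$.

For $H$, suppose $W(z')$ and $T_{q,s}(u_s)$. Then $W(v)$ is evident, where $v$ is $z'$ with component $s$ replaced by $u_s$. But $\mathrm{Ne}(u,v)$ gives $u_s\ne u_s$. Doing this for each $s$ shows that $H$ has cost $O(r)$.

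Together these formulas cost at most $qr+O(r+q)$.

**The part to be compressed.** We now prove $\mathrm{Rot}_{n_k}(P)$ from $F_1,\dots,F_q,G,H$. The proof will not mention $T_{a,s}$ for $a\ge1$, or $X_{a,s}$ for $0<s<r$, except inside the atoms above. In their place we use
$$\begin{aligned}
\widehat X_{a,s}(\xi)&:=Y_a(d,\dots,\xi,\dots,d),\quad\text{with $\xi$ at position $s$},\\
\widehat V_{a,s}(u)&:=V_a(z_a\text{ with component $s$ replaced by }u).
\end{aligned}$$

(i) *We have $V_a(z_a)$ and $Y_a(d,\dots,d)$ for $1\le a\le q$.* Start from $G$ and descend. The formula $Y_a(d,\dots,d)$ follows evidently from $V_a(z_a)$, from $X_{a,0}(d)$ and from the $r$ formulas $\mathbf 0\to A_j^*(o,o,o)$, taking all witnesses equal to $o$. These last $r+1$ formulas follow from $\neg I(\mathbf 0)$. Then $F_a$ gives $V_{a-1}(z_{a-1})$.

(ii) *We have $\widehat V_{a,s}(\xi,u)\wedge\widehat X_{a,s}(\xi)\to\widehat V_{a-1,s}(u)$.* This is an instance of $F_a$.

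(iii) *We have $\widehat V_{a,s}(\xi,d^{a-1},\mathbf 1)\leftrightarrow\neg\widehat X_{a,s}(\xi)$.* Suppose that both the left side and $\widehat X_{a,s}(\xi)$ hold. Then (i) and $a$ uses of (ii) give $\widehat V_{0,s}(\mathbf 1)$, and hence $\neg I(\mathbf 1)$, which is absurd.

Conversely, suppose $\neg\widehat X_{a,s}(\xi)$. Let $u$ be $z_q$ with component $s$ replaced by $(d^{q-a},\xi,d^{a-1},\mathbf 1)$. Assume $W(v)$. With (i), the equality $u_s=v_s$ evidently gives $\widehat X_{a,s}(\xi)$. For $s'\ne s$, the equality $u_{s'}=v_{s'}$ evidently gives $I(\mathbf 0)$. Hence $\mathrm{Ne}(u,v)$.

Since $W(z')$ is evident from (i), the formula $H$ gives $V_q(u)$. Now use (ii) $q-a$ times.

(iv) *We have*
$$\widehat X_{a,s+1}(\mathbf 1,w)\leftrightarrow\exists xy\,\Big(\big(\mathbf 1\to A_j^*(w,x,y)\big)\wedge\widehat V_{a,s}\big((\mathbf 1,x),d^{a-1},\mathbf 1\big)\wedge\widehat X_{a,s}(\mathbf 1,y)\Big).$$
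With $x,y$ free, the three conjuncts and (i) evidently give the left side. In the other direction, apply (1) to the atom $Y_a$ to name all its witnesses. With (i), each of the three conjuncts is then evident, for the appropriate lists $x,y$ of those names.

(v) *We have $\mathrm{Rot}_{n_k}(P)$.* By (i), $\widehat X_{a,0}$ and $\widehat X_{a,r}$ are evidently equivalent to $X_{a,0}$ and $X_{a,r}$. So, for $a>1$, the formulas $\widehat X_{a,0}(\mathbf 1,w)$ and $\widehat X_{a-1,r}(\mathbf 1,w)$ are equivalent.

Put $P_{(a-1)r+s}(x):=\neg\widehat X_{a,s}(\mathbf 1,x)$ for $0\le s\le r$, using either definition at a boundary between groups. Then $P_0\leftrightarrow P$. By (iii), (iv) and $A_j\leftrightarrow A_j^*$, we have $P_{j+1}\leftrightarrow P_j^+$. Start from $\mathrm{Rot}_1(P_k)$ and apply the proof of Corollary 4.1 $k$ times.

The proof in (i)–(v) has size polynomial in $k$. Each of its formulas has $O(1)$ connectives and blocks, and its atoms use $O(q)$ slices. Each formula of an initial sequent is quantifier-free, or an instance of $g\to A_j^*$, or an instance of the right side of (1) for some $Y_a$. The $A_j^*$ are instances of a single formula. So the proof is $c$-bounded for some $c$ depending only on $q$.

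By Lemma 4.3(2), its end sequent has cost $O(\log^*k)$ plus a constant depending on $q$. Cut it with the $q+2$ formulas proved directly, and close over the parameters. ∎

### 4.5 Completeness with bounds

We can now collect the bounds.

**Theorem 4.1.** *There are a constant $C$ and, for each $\varepsilon>0$, a constant $C_\varepsilon$ with the following property. Let $S$ be a null basic slice with at least one name and with $m$ embedded slices. Then $h(S)$ is finite and, with $\ell=\log^*h(S)$,*
$$\ell-\log^*\ell-1\ \le\ e(S)\ \le\ (1+\varepsilon)\,\ell+C_\varepsilon+C\,m4^m .$$
*Over arbitrary signatures, the last term cannot be replaced by $2^{o(m)}$.*

*Proof.* By the completeness theorem of [12], $e(S)$ is finite. By Proposition 4.1, so is $h(S)$. If $e(S)\le\ell$, the same proposition gives $\ell\le e(S)+1+\log^*\ell$. This proves the lower bound.

An analytic refutation has variety at most $m$. Choose $q$ so large that the term $O(r)$ of Proposition 4.4 is at most $\varepsilon qr$. Apply Proposition 4.3 to a shortest analytic refutation, with $k$ the least positive multiple of $q$ that is at least $c+\ell$. Proposition 4.4 then gives the upper bound.

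The last assertion follows from Proposition 4.2. ∎

**Corollary 4.3.** *Let $E$ be a null expression such that each slice of $E^{\mathtt b}$ has a name. Then $E$ has a normal derivation $E\rhd^*E^{\mathtt b}\lhd^*H$, consisting of conversions followed by expansions, with $H$ zero. Its number of expansions is at most the sum of the upper bounds of Theorem 4.1 over the slices of $E^{\mathtt b}$.*

*Proof.* Each slice of $E^{\mathtt b}$ is null. Refute them in turn. ∎

## 5 Conclusion

We close with remarks on the scope of the result and on related works.

Theorem 4.1 determines $e(S)$ asymptotically along every family in which $\log^*h$ outgrows $m4^m$. Example 2.1 gives such a family. The ratio can be arbitrarily large even when $m$ is replaced by the size of $S$: a computable bound on $h$ in terms of that size would decide first-order validity.

The theorem counts applications of the expansion rule. It gives no saving in symbols and no faster proof search, since much of the original refutation is stored in the new slices and morphisms. The difference between counting steps and counting symbols is studied by Krajíček and Pudlák [6].

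Analytic completeness by itself is not new in spirit. Embedded slices appear in the completeness argument of Veloso and Veloso for binary relations [13], and refutation by analytic cuts is the basis of the system KE [3]. For nested graph conditions, Stoltenow et al. [11] give a sound and complete tableau procedure in a categorical setting.

The closest quantitative results are those of Statman [10], Orevkov [8] and Buss [1, 2]. In particular, [1] obtains a tower of height $d-O(1)$ from proofs whose formulas have depth $d$. Cut-introduction methods [5, 7] start from a given cut-free proof and achieve exponential compression on suitable sequences. We know of no earlier result that compresses every refutation to about the iterated logarithm of its length, with a matching lower bound for each input.

Several of our tools are borrowed:

- Proposition 4.1 follows Gentzen's method of cut elimination.
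- The formula $P^+$ is the Gentzen–Solovay construction, in a relational form like Orevkov's.
- Using distinct elements as truth values, to share one copy of a formula, is a standard device [4, 9].
- Matching a long expression with a shifted copy of itself recalls Yukami's trick [14].
- The identity $\mu\sigma=\sigma^4\mu$ is a Baumslag–Solitar relation.

The new constructions are those of Lemmas 4.1 and 4.2 and Propositions 4.3 and 4.4, which need neither function symbols nor arithmetical axioms.

Two questions remain open here: the true order of $e(S)-\log^*h(S)$ for fixed $m$, and the best base for the exponential term in $m$.

## References

[1] S. R. Buss. Sharpened lower bounds for cut elimination. *J. Symbolic Logic* 77 (2012), 656–668.

[2] S. R. Buss. Cut elimination in situ. In *Gentzen's Centenary: The Quest for Consistency*, Springer, 2015, 245–277.

[3] M. D'Agostino and M. Mondadori. The taming of the cut: classical refutations with analytic cut. *J. Logic Comput.* 4 (1994), 285–319.

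[4] J. Ferrante and C. W. Rackoff. *The Computational Complexity of Logical Theories*. Lecture Notes in Mathematics 718, Springer, 1979.

[5] S. Hetzl, A. Leitsch, G. Reis and D. Weller. Algorithmic introduction of quantified cuts. arXiv:1401.4330.

[6] J. Krajíček and P. Pudlák. The number of proof lines and the size of proofs in first order logic. *Arch. Math. Logic* 27 (1988), 69–84.

[7] A. Leitsch and M. P. Lettmann. The problem of $\Pi_2$-cut-introduction. arXiv:1611.08208.

[8] V. P. Orevkov. Lower bounds for increasing complexity of derivations after cut elimination. *Zap. Nauchn. Sem. LOMI* 88 (1979), in Russian.

[9] P. Pudlák. The lengths of proofs. In *Handbook of Proof Theory*, Elsevier, 1998, Chapter VIII.

[10] R. Statman. Lower bounds on Herbrand's theorem. *Proc. Amer. Math. Soc.* 75 (1979), 104–107.

[11] L. Stoltenow, B. König, S. Schneider, A. Corradini, L. Lambers and F. Orejas. Coinductive techniques for checking satisfiability of generalized nested conditions. arXiv:2407.06864.

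[12] P. A. S. Veloso and S. R. M. Veloso. A graph calculus for predicate logic. *LSFA 2012*. arXiv:1303.7336.

[13] P. A. S. Veloso and S. R. M. Veloso. On graph refutation for relational inclusions. arXiv:1203.6159.

[14] T. Yukami. Some results on speed-up. *Ann. Japan Assoc. Philos. Sci.* 6 (1984), 195–205.
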